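\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newcommand{\lit}{\mathtt{lit}}
\newcommand{\UR}{\mathtt{U}}

\title{Unit contradiction and unit propagation\\ through a single inference rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unit resolution on a \textsc{cnf} formula can accept a partial assignment either by producing the empty clause or by inferring an output literal. Bailleux proved that a formula of the first kind, with size $p$ and $n$ variables, can be turned into one of the second kind with size $O(pn^2)$. We give a short proof with the bound $O(pn)$. It uses a variant of the known dual rail encoding in which conflicts need no treatment of their own. For the converse translation, we show that the bound $p+1$ stated by Bailleux fails, and that $p+4$ holds with an optimal additive constant.
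\end{abstract}

\section{Introduction}

\subsection{Theoretical framework}

For a set $V$ of Boolean variables, $\lit(V)$ is the set of literals on $V$, and $\neg\neg v$ means $v$. A \emph{partial assignment} on $V$ is a subset of $\lit(V)$ without two opposite literals, and $\mathcal{I}_V$ is the set of these assignments. A clause is a set of literals, read as their disjunction. A \textsc{cnf} formula is a set of clauses, read as their conjunction, and its \emph{size} is its number of literal occurrences. We often write the clause $(\neg\rho_1\vee\cdots\vee\neg\rho_k\vee\omega)$ as $\rho_1\wedge\cdots\wedge\rho_k\to\omega$, with \emph{premises} $\rho_1,\dots,\rho_k$ and \emph{conclusion} $\omega$.

Unit resolution infers a literal of a clause when the other literals are false, and produces the empty clause $\bot$ when all the literals are false. These are two instances of one rule. On a formula $\Sigma$ with input $I\in\mathcal{I}_V$, we start from $U=I$ and repeat the following step until $U$ no longer grows:
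\begin{equation}\tag{R}\label{rule}
\text{if } c\in\Sigma,\ \ \omega\in c\cup\{\bot\},\ \text{ and } \neg\rho\in U \text{ for all } \rho\in c\setminus\{\omega\},\ \text{ then add } \omega \text{ to } U.
\end{equation}
The result $\UR(\Sigma,I)$ is the least set that contains $I$ and is closed under \eqref{rule}. Its elements are said to be \emph{inferred}. It does not depend on the order of the steps, and it grows with $\Sigma$ and $I$. The rule is sound: with $\bot$ read as false, everything inferred holds in every model of $\Sigma$ that extends $I$.

A conflict is also commonly described as the inference of two opposite literals, and \cite{B12} uses both descriptions. They agree unless $\Sigma$ itself contains the empty clause. Indeed, one of two opposite inferred literals lies outside $I$, so it comes from a clause, and this clause then yields $\bot$. Conversely, a nonempty clause that yields $\bot$ also yields its own literals, whose negations are already inferred.

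\subsection{Motivation}

Following Bailleux \cite{B12}, we call \emph{matching function} a map $f$ from a set $D\subseteq\mathcal{I}_V$ to $\{\mathtt{yes},\mathtt{no}\}$. Let $\Sigma$ be a formula on the input variables $V$ and possibly on further variables. We say that $\Sigma$ computes $f$
\begin{itemize}
\item \emph{by contradiction} if, for each $I\in D$, we have $\bot\in\UR(\Sigma,I)$ exactly when $f(I)=\mathtt{yes}$;
\item \emph{by propagation}, with output literal $\omega$, if for each $I\in D$ we have $\bot\notin\UR(\Sigma,I)$, and $\omega\in\UR(\Sigma,I)$ exactly when $f(I)=\mathtt{yes}$.
\end{itemize}

The two models reflect two requirements on constraint encodings. A formula is an \emph{encoding} of a constraint $q$ on $V$ if the restrictions of its models to $V$ are exactly the solutions of $q$. An assignment \emph{falsifies} $q$ if no solution extends it. An encoding is \texttt{upi} if $\bot$ is inferred from every $I\in\mathcal{I}_V$ that falsifies $q$. It is \texttt{upac} if, from every other $I\in\mathcal{I}_V$, each literal $\lambda\in\lit(V)$ such that $I\cup\{\neg\lambda\}$ falsifies $q$ is inferred. A translation from contradiction to propagation lets one obtain the second property from the first.

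\subsection{Contribution}

The main theorem of \cite{B12}, its Theorem 2, translates contradiction into propagation in size $O(pn^2)$, for a formula of size $p$ with $n$ variables. Our Theorem~\ref{c2p} obtains $O(pn)$, with no restriction on the formula. The construction copies the input and writes down the instances of \eqref{rule} as implications. No stages, no preliminary normal form and no separate argument about conflicts are needed. The use of one variable per literal is due to earlier work, notably \cite{BKNW09}. Section~\ref{related} says what is borrowed and what is removed.

The polynomial equivalence of the two models also needs the converse translation. Theorem 1 of \cite{B12} claims the size $p+1$ for it, which is false. Our Theorem~\ref{p2c} gives $p+4$ and shows that the constant cannot be lowered. The equivalence therefore stands. We also derive the corollary of \cite{B12} that polynomial \texttt{upi} encodings yield polynomial \texttt{upac} encodings.

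\section{Technical results}

\begin{thm}\label{p2c}
A matching function computed by propagation with a formula of size $p$ is computed by contradiction with a formula of size $p+4$. The statement becomes false if $4$ is replaced by a smaller constant.
\end{thm}

\begin{proof}
Let $\Sigma_p$ compute the function with output $\omega$. Take a new variable $z$ and put
\[
\Sigma_c=\Sigma_p\wedge(\neg\omega\vee z)\wedge(\neg\omega\vee\neg z).
\]
Let $I$ be in the domain. If $\omega\in\UR(\Sigma_p,I)$, the added clauses yield $z$ and then $\bot$. Otherwise $\UR(\Sigma_p,I)$ falsifies none of their literals, so it is closed under \eqref{rule} for $\Sigma_c$ too, and $\bot$ is not inferred.

For the second assertion, consider $(\neg v\vee s)\wedge(v\vee s)$ with output $s$. It has size $4$, and it computes by propagation the function with $f(\emptyset)=\mathtt{no}$ and $f(\{v\})=f(\{\neg v\})=\mathtt{yes}$. Let $\Sigma$ compute $f$ by contradiction. By soundness, $\Sigma$ is unsatisfiable. However, $U=\UR(\Sigma,\emptyset)$ is a partial assignment closed under \eqref{rule}, so each clause that $U$ does not satisfy has at least two unassigned literals. Such a clause excludes at most a quarter of the complete extensions of $U$. There must be at least four of these clauses, so $\Sigma$ has size at least $8$.
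\end{proof}

The reduction in \cite{B12} adds only the clause $(\neg\omega)$. In the example above, $(\neg s)$ propagates backwards and causes a conflict on the empty input.

\begin{thm}\label{c2p}
A matching function computed by contradiction with a formula of size $p$ on $n$ variables, inputs included, is computed by propagation with a formula of size at most $(2n+2)p+4n+1$. For $p\geq1$, this is $O(pn)$.
\end{thm}

\begin{proof}
Let $\Sigma_c$ be the given formula and $V$ its set of input variables. Take a new variable $x_\omega$ for each of the $2n$ literals $\omega$ and for $\omega=\bot$. Let $\Sigma_p$ consist of the implications
\begin{align}
\omega&\to x_\omega &&\text{for } \omega\in\lit(V),\label{copy}\\
\bigwedge_{\rho\in c\setminus\{\omega\}}x_{\neg\rho}&\to x_\omega &&\text{for } c\in\Sigma_c \text{ and } \omega\in c\cup\{\bot\}.\label{step}
\end{align}

Run unit resolution on $\Sigma_p$ from any $I\in\mathcal{I}_V$. An implication can yield something other than its conclusion only if that conclusion is already false. Every conclusion is a new variable, and no new variable is made false by $I$ or by adding conclusions. Hence the run does nothing but add the conclusions of implications whose premises hold. Now \eqref{copy} adds $x_\omega$ exactly for $\omega\in I$, and \eqref{step} is the rule \eqref{rule} for $\Sigma_c$ with each $\omega$ renamed $x_\omega$. Therefore
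\[
\UR(\Sigma_p,I)=I\cup\{x_\omega:\omega\in\UR(\Sigma_c,I)\}.
\]
So $\Sigma_p$ never yields $\bot$, and it yields the output $x_\bot$ exactly when $\Sigma_c$ yields $\bot$.

The clauses \eqref{copy} have total size at most $4n$. A clause with $k$ literals contributes at most $k^2+k+1$ to \eqref{step}. This is at most $(2n+2)k$ for $1\leq k\leq 2n$, and is $1$ for the empty clause. Summing gives the bound.
\end{proof}

The linear size obtained in \cite{BKNW09} is not needed here, but it can be recovered by the usual sharing of prefixes and suffixes. For each clause $c=\{\omega_1,\dots,\omega_k\}$, take its own new variables $a_0,\dots,a_k,b_0,\dots,b_k$. Replace its implications \eqref{step} by $(a_0)$, $(b_k)$, $a_k\to x_\bot$ and, for $1\leq i\leq k$,
\[
a_{i-1}\wedge x_{\neg\omega_i}\to a_i,\qquad
b_i\wedge x_{\neg\omega_i}\to b_{i-1},\qquad
a_{i-1}\wedge b_i\to x_{\omega_i}.
\]
As before, only conclusions are added. Thus $a_i$ is inferred exactly when all $x_{\neg\omega_j}$ with $j\leq i$ are, and $b_i$ exactly when all those with $j>i$ are. The same variables $x_\omega$ are therefore inferred, and $c$ now contributes $9k+4$ to the size.

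As a corollary of Theorem~\ref{c2p}, a family of constraints with \texttt{upi} encodings of polynomial size has \texttt{upac} encodings of polynomial size. Let $\Sigma_q$ be a \texttt{upi} encoding of a constraint $q$ on $V$. As in \cite{BKNW09,B12}, we use one copy of the translation per literal. For $\lambda\in\lit(V)$, let $P_\lambda$ be the formula \eqref{copy}--\eqref{step} built from $\Sigma_q\wedge(\neg\lambda)$, with its own new variables $x^\lambda_\omega$. The formula
\[
\Omega_q=\Sigma_q\wedge\bigwedge_{\lambda\in\lit(V)}\bigl(P_\lambda\wedge(x^\lambda_\bot\to\lambda)\bigr)
\]
has size polynomial in $|V|$ and the size of $\Sigma_q$.

Every model $M$ of $\Sigma_q$ extends to a model of $\Omega_q$. If $M$ satisfies $\lambda$, set all the $x^\lambda_\omega$ to true. Otherwise $M$ satisfies $\Sigma_q\wedge(\neg\lambda)$, and it suffices to give each $x^\lambda_\omega$ the value of $\omega$ in $M$, with $x^\lambda_\bot$ false. Since $\Omega_q$ contains $\Sigma_q$, it is thus a \texttt{upi} encoding of $q$.

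Suppose now that $I$ does not falsify $q$. By soundness, $\Omega_q$ does not yield $\bot$ from $I$. If $\lambda\notin I$ and $I\cup\{\neg\lambda\}$ falsifies $q$, then
\[
\bot\in\UR(\Sigma_q,I\cup\{\neg\lambda\})\subseteq\UR(\Sigma_q\wedge(\neg\lambda),I).
\]
Hence $P_\lambda$ yields $x^\lambda_\bot$, and $\Omega_q$ yields $\lambda$. So $\Omega_q$ is \texttt{upac}.

\section{Related works}\label{related}

Two lines of work lead to a translation of contradiction into propagation.

The first simulates unit resolution stage by stage \cite{B10,B11,B12}. The proof in \cite{B12} introduces $n+1$ variables per literal and five families of clauses. It matches the stages of the two formulae by an induction with three cases. Stages can be dispensed with because only the final set of inferred literals matters, and cycles among the implications do no harm.

The second uses one variable per literal, and is known as the dual rail encoding. The closest earlier proof, and the simplest we know, is the first half of Theorem 1 of Bessiere, Katsirelos, Narodytska and Walsh \cite{BKNW09}. It predates \cite{B12} and is stated for propagators and consistency checkers. The formula is first put in 3-\textsc{cnf}, using the fact that this preserves unit propagation. Three families of clauses then copy the input, simulate the inference of literals, and detect pairs of opposite literals. The resulting size is linear. Related encodings appear in \cite{BJMM12,KS20}. Ku\v{c}era and Savick\'y \cite[Section 4]{KS18} give the version for clauses of any length, with the conflict clauses $x_v\wedge x_{\neg v}\to x_\bot$ and a separate definition for formulae containing the empty clause. They omit the proof of the simulation as well known.

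Our clauses \eqref{copy}, and our clauses \eqref{step} with $\omega\neq\bot$, are taken from this second line. The change is to detect a conflict on a clause instead of on a variable. Detection then becomes an instance of \eqref{step}, so the third family, its verification and the special case of the empty clause all disappear. This is a modest simplification of an already short argument, and it rests on the same underlying idea.

The other ingredients also have precedents. Example 2 of \cite{BKNW09} attaches the output variable to one clause of a particular encoding, and Savick\'y \cite{S23} defines unit propagation by the two cases that \eqref{rule} merges. The one-way behaviour of the implications is ordinary forward chaining for Horn clauses \cite{DG84}. The two clauses in Theorem~\ref{p2c} are the textbook padding of a unit clause by a new variable.

\section{Concluding remarks and perspectives}

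Once $\bot$ is treated as one more conclusion that a clause may have, the definition of unit resolution is itself the formula required by Theorem~\ref{c2p}. Passing from propagation to contradiction costs at most four literals, and passing back costs at most a constant factor when the inputs occur in the formula. We have not tried to determine the best factor. Nor do we know whether the further factor $|V|$ in the passage from \texttt{upi} to \texttt{upac} encodings is necessary.

\appendix
\section{Illustration}

Let $\Sigma_c=(u\vee w)\wedge(v\vee\neg w)$, with $V=\{u,v\}$ and $I=\{\neg u,\neg v\}$. The table shows a derivation of $\bot$ from $\Sigma_c$ beside its renamed copy in $\Sigma_p$.

\begin{center}
\begin{tabular}{|c|c||c|c|}
\hline
used in $\Sigma_c$ & inferred & used in $\Sigma_p$ & inferred\\
\hline
input & $\neg u,\ \neg v$ & $\neg u\to x_{\neg u},\ \ \neg v\to x_{\neg v}$ & $x_{\neg u},\ x_{\neg v}$\\
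$(u\vee w)$ & $w$ & $x_{\neg u}\to x_w$ & $x_w$\\
$(v\vee\neg w)$ & $\bot$ & $x_{\neg v}\wedge x_w\to x_\bot$ & $x_\bot$\\
\hline
\end{tabular}
\end{center}

\begin{thebibliography}{9}

\bibitem{B10}
O.~Bailleux.
Reified unit resolution and the failed literal rule.
arXiv:1011.2898, 2010.

\bibitem{B11}
O.~Bailleux.
On the expressive power of unit resolution.
arXiv:1106.3498, 2011.

\bibitem{B12}
O.~Bailleux.
Unit contradiction versus unit propagation.
arXiv:1204.0731, 2012.

\bibitem{BKNW09}
C.~Bessiere, G.~Katsirelos, N.~Narodytska and T.~Walsh.
Circuit complexity and decompositions of global constraints.
In \emph{Proceedings of IJCAI}, 2009. arXiv:0905.3757.

\bibitem{BJMM12}
L.~Bordeaux, M.~Janota, J.~Marques-Silva and P.~Marquis.
On unit-refutation complete formulae with existentially quantified variables.
In \emph{Proceedings of KR}, 2012.

\bibitem{DG84}
W.~F. Dowling and J.~H. Gallier.
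Linear-time algorithms for testing the satisfiability of propositional Horn formulae.
\emph{Journal of Logic Programming}, 1(3):267--284, 1984.

\bibitem{KS18}
P.~Ku\v{c}era and P.~Savick\'y.
Backdoor decomposable monotone circuits and their propagation complete encodings.
arXiv:1811.09435.

\bibitem{KS20}
P.~Ku\v{c}era and P.~Savick\'y.
Bounds on the size of PC and URC formulas.
\emph{Journal of Artificial Intelligence Research}, 69:1395--1420, 2020.

\bibitem{S23}
P.~Savick\'y.
On CNF formulas irredundant with respect to unit clause propagation.
arXiv:2309.01750, 2023.

\end{thebibliography}

\end{document}
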